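# THE OPTIMAL ORDER OF CONTINUATION FOR PARAMETRIC VARIATIONAL INEQUALITIES WITH ONE EVALUATION PER STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Euler–Newton continuation follows a strongly regular trajectory of a parametric variational inequality with grid error $O(h^4)$, and one evaluation of the function and its Jacobian per step is enough for this. We determine the best worst-case order that a deterministic method with unlimited memory can reach, after a start-up phase, from one such evaluation per step made at the current parameter value. For $C^r$ data, $r\ge2$, in dimension at least two, the order is
$$\min_{j=2,3,\dots}\ \max\Big\{3j-2,\ r+\frac{2(r-1)}{3j-2}\Big\}.$$
The upper and lower error bounds agree up to a power of $\ln(1/h)$. The order equals $4$ for $r=2,3$, equals $11/2$ for $r=4$, and never exceeds $r+2$, whereas for equations it is $2r$. To exceed order four, a method must sometimes evaluate away from the solution even while the solution is at rest. One extra function value per step, taken after the output is delivered, raises the optimal order to $3r-2$, with or without constraints. The results extend to evaluations of all derivatives up to a fixed order $d<r$.

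**Key words.** variational inequality, strong regularity, Euler–Newton continuation, order barrier, information-based complexity

**AMS subject classifications.** Primary, 65H20; Secondary, 49J53, 65Y20, 90C31

## 1. Introduction.

Given a function $f:[0,1]\times\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $C\subset\mathbb R^n$ with normal cone mapping $N_C$, consider the variational inequality
$$f(t,u)+N_C(u)\ni0,\qquad t\in[0,1].\tag{1.1}$$
We wish to follow a solution trajectory $\bar u(\cdot)$ on the grid $t_i=ih$, $h=1/N$, starting from $u_0=\bar u(0)$. Dontchev, Krastanov, Rockafellar, and Veliov [5] proposed the Euler–Newton method
$$\begin{cases}f(t_i,u_i)+h\nabla_tf(t_i,u_i)+\nabla_uf(t_i,u_i)(v_{i+1}-u_i)+N_C(v_{i+1})\ni0,\\ f(t_{i+1},v_{i+1})+\nabla_uf(t_{i+1},v_{i+1})(u_{i+1}-v_{i+1})+N_C(u_{i+1})\ni0.\end{cases}\tag{1.2}$$
Under Robinson's strong regularity [12] its grid error is $O(h^4)$, as for equations, although $\bar u$ is only Lipschitz continuous. They also showed that the predictor may reuse the Jacobian from the preceding corrector. In fact it may reuse the whole linearization (see section 5), so order four costs one evaluation of $f$ and its first derivatives per step.

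This paper asks how much more can be extracted from one evaluation per step if *all* earlier evaluations are reused, and whether variational inequalities still behave like equations when this is done optimally.

Fix integers $n\ge1$, $d\ge1$, $r\ge d+1$, and a number $M\ge3$. Here $r$ is the smoothness of $f$ and $d$ is the number of derivatives evaluated, so that (1.2) has $d=1$. Let $\mathcal P$ be the class of triples $(f,C,\bar u)$ with the following properties.

* **(A1)** $f$ is of class $C^r$, and $\|\nabla^jf\|\le M$ for $1\le j\le r$.
* **(A2)** $\bar u$ is a solution trajectory of (1.1) with Lipschitz constant $M$.
* **(A3)** For every $t$, with $G_t(u)=f(t,\bar u(t))+\nabla_uf(t,\bar u(t))(u-\bar u(t))+N_C(u)$, the mapping $w\mapsto G_t^{-1}(w)\cap\mathbb B_{1/M}(\bar u(t))$ is single-valued and Lipschitz continuous with constant $M$ on $\mathbb B_{1/M^2}(0)$.

By [5, Theorem 3.2], if the solution sets of (1.1) are nonempty and uniformly bounded and all solutions are strongly regular, then the solutions form finitely many Lipschitz trajectories along which strong regularity is uniform. For $f\in C^r$, each of them satisfies (A1)–(A3) for some $M$ once $f$ is cut off outside a large ball.

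A *method* is given $N$, $C$, and $u_0=\bar u(0)$. At step $i=0,\dots,N$ it chooses a point $v_i\in\mathbb R^n$, receives all partial derivatives of $f$ of orders $0,\dots,d$ at $z_i=(t_i,v_i)$, and then returns $u_i$. Both $v_i$ and $u_i$ are arbitrary deterministic functions of the data received so far. As with multistep methods for differential equations, a start-up phase is allowed, and we measure the error by
$$\mathcal E_N=\sup_{\mathcal P}\ \max_{t_i\ge1/2}\|u_i-\bar u(t_i)\|.$$
Define, with $j$ running over the integers,
$$\rho=\min_{j>d}\ \max\Big\{(d+2)j-d-1,\ \ r+\frac{d(d+1)(r-1)}{(d+2)j-d(d+1)}\Big\}.\tag{1.3}$$
Throughout, $c$ denotes positive constants that depend only on $n,d,r,M$ and may change from line to line. We assume that $N$ exceeds such a constant.

**THEOREM 1.1.** *There is a method with $\mathcal E_N\le c\,h^\rho(\ln N)^c$. If $n\ge2$, then every method has $\mathcal E_N\ge h^\rho/c$. The lower bound holds already for problems in which $C$ is a half-space and $f(t,\cdot)$ is the gradient of a strongly convex function.*

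Call a method *passive* if it chooses $v_i=u_0$ whenever $f$ is affine and $\bar u$ is constant on $[0,t_i]$. The usual predictors, based on Taylor expansion or on extrapolation, are passive.

**THEOREM 1.2.** *In each of the following settings, the infimum of $\mathcal E_N$ over all methods allowed lies between $h^{\rho'}/c$ and $ch^{\rho'}$.*

(a) *If $n\ge2$ and only passive methods are allowed, then $\rho'=(d+1)^2$.*

(b) *If $\mathcal P$ is restricted to equations, $C=\mathbb R^n$, then $\rho'=(d+1)r$.*

(c) *If the method may compute one more value of $f(t_i,\cdot)$ after returning $u_i$, then $\rho'=(d+2)r-d-1$. Here the lower bound holds even for equations, and even if all of $f$ on $[0,t_i]\times\mathbb R^n$ is disclosed after $u_i$ is returned.*

For $d=1$ the orders are as follows.

| $r$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Variational inequalities, passive methods | 4 | 4 | 4 | 4 | 4 | 4 | 4 |
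| Variational inequalities, all methods | 4 | 4 | 11/2 | 7 | 52/7 | 61/7 | 10 |
| Equations | 4 | 6 | 8 | 10 | 12 | 14 | 16 |
| Either problem, one extra value | 4 | 7 | 10 | 13 | 16 | 19 | 22 |

Thus, with one evaluation per step, the Euler–Newton order is optimal exactly when $r\le3$, and the agreement with equations holds only for $r=2$. For general $d$ we have $r<\rho\le r+d(d+1)$. So for smooth data derivatives multiply the order when there are no constraints, but only add a bounded amount to it once a single inequality is present. Part (c) shows that the value which (1.2) spends on $f(t_i,u_i)$ gives order $3r-2$ if it is taken elsewhere.

The mechanism behind (1.3) can be described informally for $d=1$. At a kink, the trajectory enters a region about which evaluations along its past say little. A method can prepare by evaluating at distance $\varepsilon$ from the trajectory. This reveals the $j$th derivatives with accuracy $\theta_j=\min\{1,h^{r-1}\varepsilon^{1-j}\}$, but leaves an error $h^{r-1}\varepsilon$ in the current output. At the kink the predictor then misses by $\Delta=\max_{j\ge2}\theta_jh^j$, and the corrector by $\Delta^3/h^2$. Formula (1.3) balances the two output errors.

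The closest earlier work is [5], which improved the second-order estimate of Zavala and Anitescu [16]; its uniform regularity theory was developed further in [3]. For unconstrained optimization, order four was also obtained in [13]. Higher orders are known from extrapolation of past iterates [9], which requires a smooth trajectory, and from extrapolation of past cost functions [2], which requires new evaluations of those functions. The upper bound in Theorem 1.2(b) is the classical extrapolation argument, and the one in (a) is a small variation of [5]. The lower bounds for tracking in [7, 10, 14] concern first-order methods or arbitrary drift, rather than the order in $h$. We know of no earlier method of order above four on $\mathcal P$ with one evaluation of the function and its Jacobian per step, and of no earlier order barrier for this problem.

Several ideas are borrowed. The conflict between acting and probing is that of Feldbaum's dual control [6], and it appears in real-time optimization in [11]. That past evaluations in several variables help only when they are well placed is familiar from iterations with memory [15] and from derivative-free optimization [4]. The determinant count in section 3 is the elliptical potential argument used for linear bandits [1]. The lower bounds use indistinguishable problems, as is standard in information-based complexity.

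Our results assume exact arithmetic and count evaluations. The remaining work per step in our method is independent of $N$, but it grows quickly with $n$ and $r$. The worst-case problems may depend on $N$. We leave open whether the logarithmic factor can be removed, and what the optimal order is for randomized methods or for several evaluations before each output.

## 2. Background on strong regularity and polynomial models.

We write $z=(t,u)$, $\bar u_i=\bar u(t_i)$, $\bar z_i=(t_i,\bar u_i)$, and $U_i=\mathbb B_{(M+2)h}(\bar u_i)$. The Taylor polynomial of order $k$ at $z$ is denoted by $T^k_z$. The derivative $\partial^\alpha$ acts on all variables, and $\partial_u^\alpha$ on $u$ only. The first lemma is a standard consequence of strong regularity; cf. [12] and [5, Theorem 2.4].

**LEMMA 2.1.** *Let $A:\mathbb R^n\to\mathbb R^n$ be affine, with $\|\nabla A-\nabla_uf(\bar z_i)\|\le1/(2M)$ and $\eta:=\|A(\bar u_i)-f(\bar z_i)\|\le1/(2M^2)$. Then $A(u)+N_C(u)\ni0$ has exactly one solution in $\mathbb B_{1/M}(\bar u_i)$, and this solution is within $2M\eta$ of $\bar u_i$.*

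*Proof.* Put $R(u)=A(u)-f(\bar z_i)-\nabla_uf(\bar z_i)(u-\bar u_i)$, and let $\zeta$ be the function in (A3) for $t=t_i$. On $\mathbb B_{1/M}(\bar u_i)$ we have $\|R\|\le1/M^2$, so $u\mapsto\zeta(-R(u))$ is a contraction of this ball into itself. Its fixed points are the solutions in question. The fixed point satisfies $\|u-\bar u_i\|\le M\eta+\frac12\|u-\bar u_i\|$. ∎

Fix the least integer $\nu$ with $2^\nu\ge(d+2)r$. For a polynomial mapping $g:\mathbb R^n\to\mathbb R^n$, let $S(g,x_0)=x_\nu$, where $x_{k+1}$ is the solution nearest to $x_k$ of
$$g(x_k)+\nabla g(x_k)(x-x_k)+N_C(x)\ni0.$$
These are $\nu$ Josephy–Newton steps [8] for $g$. They involve no evaluation of $f$.

For $\tau\ge d+1$ and $\Lambda\ge1$, we call $g$ a *model of order $\tau$ at $t_i$ with constant $\Lambda$* if
$$\|\nabla^j(f(t_i,\cdot)-g)\|\le\Lambda h^{\tau-j}\quad\text{on }U_i,\qquad j=0,\dots,d+1.$$
Such a $g$ is also a model of order $d+1$. After an evaluation at $(t_i,v)$ one can form the *corrected model*
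$$g^v=g+T_v^d\big(f(t_i,\cdot)-g\big).$$

**LEMMA 2.2.** *Let $g$ be a model of order $d+1$ at $t_i$ with constant $\Lambda$, where $\Lambda h$ is less than a sufficiently small constant. For $x,v\in U_i$, the points $S(g,x)$ and $S(g^v,v)$ are well defined, and*
$$\|S(g,x)-\bar u_i\|\le c\|f(\bar z_i)-g(\bar u_i)\|+c(\Lambda h)^{(d+2)r},\tag{2.1}$$
$$\|S(g^v,v)-\bar u_i\|\le c\|v-\bar u_i\|^{d+1}\max_{[v,\bar u_i]}\|\nabla^{d+1}(f(t_i,\cdot)-g)\|+c(\Lambda h)^{(d+2)r}.\tag{2.2}$$

*Proof.* Let $\eta=\|f(\bar z_i)-g(\bar u_i)\|\le\Lambda h^2$ and $\delta_k=\|x_k-\bar u_i\|$. On $U_i$ we have $\|\nabla^2g\|\le c\Lambda$ and $\|\nabla g-\nabla_uf(\bar z_i)\|\le c\Lambda h$. If $x_k\in U_i$, Lemma 2.1 applies to the linearization of $g$ at $x_k$ and gives a solution $x_{k+1}$ with
$$\delta_{k+1}\le c(\eta+\Lambda\delta_k^2)\le c\Lambda h^2\le h.$$
It is the only solution in $\mathbb B_{1/M}(\bar u_i)$, and hence the one nearest to $x_k$. Since $\Lambda\eta\le1$, induction yields $\Lambda\delta_k\le c(\Lambda\eta+(\Lambda h)^{2^k})$ for $k\le\nu$. This proves (2.1).

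The function $f(t_i,\cdot)-g^v$ is the Taylor remainder of order $d$ of $f(t_i,\cdot)-g$ at $v$. Hence $g^v$ is a model of order $d+1$ with constant $c\Lambda$, and (2.2) follows from (2.1) and Taylor's formula. ∎

Define the numbers $s$ and $\varepsilon$ by
$$(d+2)s-d-1=\rho,\qquad h^{r-d}\varepsilon^d=h^\rho.\tag{2.3}$$
They will be the order of the predictor and the probing distance.

**LEMMA 2.3.** *We have $r<\rho\le r+d(d+1)$, so that $\varepsilon\le h$. Also $\rho\ge(d+1)^2$, with equality if and only if $r\le2d+1$. Finally, $d+1\le s\le r$ and*
$$\max_{d<j\le r}\ h^j\min\{1,h^{r-d}\varepsilon^{d-j}\}=h^s.\tag{2.4}$$

*Proof.* Let $A_j$ and $B_j$ be the two entries in (1.3). Clearly $B_j>r$. The least $j$ with $(d+2)j>r-1+d(d+1)$ exceeds $d$ and satisfies $A_j,B_j\le r+d(d+1)$. The sequence $A_j$ increases strictly from $A_{d+1}=(d+1)^2$, and $B_{d+1}=r+d(r-1)/2$ is at most $(d+1)^2$ exactly when $r\le2d+1$. This proves the assertions about $\rho$.

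The $j$th term in (2.4) is $h^{\max\{j,s_j\}}$, where $s_j=r-(j-d)(\rho-r)/d$. Direct computation gives
$$j-s=\frac{A_j-\rho}{d+2},\qquad s_j-s=\frac{(d+2)j-d(d+1)}{d(d+2)}\,(B_j-\rho).$$
By (1.3), therefore, $\min_{j>d}\max\{j,s_j\}=s$. In particular $s\ge d+1$, and the choice $j=r$ shows that $s\le r$. A minimizing $j$ satisfies $j\le s\le r$, so (2.4) follows. ∎

## 3. Continuation with probing.

Let $\Pi$ be the space of real polynomials on $\mathbb R^{1+n}$ of degree less than $r$. For each $z$, the quadratic form
$$Q_z(p)=\sum_{|\alpha|\le d}h^{2(|\alpha|-r)}|\partial^\alpha p(z)|^2+\sum_{d<|\alpha|<r}|\partial^\alpha p(z)|^2$$
is positive definite on $\Pi$. We extend it to $\Pi^n$ by summing over components. Put $K=\lceil(\ln N)^2\rceil$ and $\lambda=2^{-1/K}$. After evaluations at $z_0,\dots,z_i$, define
$$H_i=\sum_{k=0}^i\lambda^{i-k}Q_{z_k},\qquad p_i=\operatorname*{argmin}_{p\in\Pi^n}\ \sum_{k=0}^i\lambda^{i-k}Q_{z_k}(p-T^d_{z_k}f).\tag{3.1}$$
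This is recursive least squares: $H_i=\lambda H_{i-1}+Q_{z_i}$, and $p_i$ minimizes $\lambda H_{i-1}(p-p_{i-1})+Q_{z_i}(p-T_{z_i}^df)$. Old evaluations therefore need not be stored.

Fix a finite set $E\subset\mathbb B_1(0)\subset\mathbb R^n$ that contains $0$ and on which no nonzero polynomial of degree less than $r$ vanishes identically. A small tensor grid will do. The method starts with $v_0=w_0=u_0$ and proceeds as follows for $i\ge1$.

1. *Prediction.* Put $g_i=p_{i-1}(t_i,\cdot)$ and $w_i=S(g_i,u_{i-1})$.

2. *Probing distance.* For $d<|\alpha|<r$ compute
$$\sigma_{i\alpha}=\max\{|\partial_u^\alpha p(t_i,w_i)|:\ p\in\Pi,\ H_{i-1}(p)\le1\}.$$
Let $\varepsilon_i$ be the largest number in $(0,\varepsilon]$ such that
$$\sigma_{i\alpha}\,\varepsilon_i^{|\alpha|}\le h^\rho\quad\text{for all }d<|\alpha|<r.\tag{3.2}$$

3. *Probing direction.* Choose $v_i\in w_i+\varepsilon_iE$ so as to maximize
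$$L_i=\max\{Q_{(t_i,v_i)}(p):\ p\in\Pi,\ H_{i-1}(p)\le1\}.$$

4. *Correction.* Evaluate at $z_i=(t_i,v_i)$ and return $u_i=S(g_i^{v_i},v_i)$.

A step requires one evaluation, $2\nu$ linear variational inequalities, and linear algebra of fixed size. Rule (3.2) shortens the probe when the model is too uncertain to compensate for it. The proof shows that the probe cannot be much shorter than $\varepsilon$ at many steps.

**THEOREM 3.1.** *For every problem in $\mathcal P$ the method is well defined, and*
$$\|u_i-\bar u_i\|\le c(\ln N)^c\,h^{(d+1)^2}\ \text{ for all }i,\qquad\|u_i-\bar u_i\|\le c(\ln N)^c\,h^{\rho}\ \text{ for }i>K.$$

*Proof.* We write $X\lesssim Y$ for $X\le cK^cY$. Assume inductively that the steps $k<i$ are well defined and that
$$\|w_k-\bar u_k\|\le h,\qquad\|u_k-\bar u_k\|\le h\qquad(k<i).\tag{3.3}$$
Then $\|v_k-\bar u_k\|\le2h$. Hypothesis (3.3) contains no unspecified constant, so the constants below do not grow with $i$.

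*Step 1: the least squares error.* Let $F=T_{\bar z_i}^{r-1}f$ and $q=F-p_{i-1}$. For $k<i$ we have $\|z_k-\bar z_i\|\le c(i-k)h$. By (A1), $\|\partial^\alpha(F-T^d_{z_k}f)(z_k)\|$ is at most $c((i-k)h)^{r-|\alpha|}$ for $|\alpha|\le d$, and at most $c$ for $|\alpha|>d$. Thus $Q_{z_k}(F-T_{z_k}^df)\le c(i-k)^{2r}$.

The sum minimized by $p_{i-1}$ is therefore at most $c\sum_{l\ge1}\lambda^{l-1}l^{2r}\le cK^{2r+1}$ at $p=F$, and it is no larger at $p=p_{i-1}$. The triangle inequality gives
$$H_{i-1}(q)\lesssim1.\tag{3.4}$$

In particular $Q_{z_{i-1}}(q)\lesssim1$. Expanding $q$ at $z_{i-1}$, we get $\|\nabla_u^jq(t_i,\cdot)\|\lesssim h^{d+1-j}$ on $U_i$ for $j\le d+1$. Since $F(t_i,\cdot)$ is a model of order $r$ with constant $c$, it follows that $g_i$ is a model of order $d+1$ with constant $\lesssim1$.

As $u_{i-1}\in U_i$, Lemma 2.2 shows that $w_i$ is defined and $\|w_i-\bar u_i\|\lesssim h^{d+1}$. Hence $v_i\in U_i$, and by the same lemma $\|u_i-\bar u_i\|\lesssim h^{d+1}$. For large $N$ this gives (3.3) for $k=i$ and closes the induction.

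*Step 2: the corrector.* We claim that if $g_i$ is a model of order $\tau\in[d+1,r]$ with constant $\lesssim1$, then
$$\|u_i-\bar u_i\|\lesssim h^{(d+2)\tau-d-1}+h^\rho.\tag{3.5}$$
The last term in (2.2) is $\lesssim h^\rho$, because $\rho\le(d+2)r$. By (2.1), $\|w_i-\bar u_i\|\lesssim h^\tau$. If $\|w_i-\bar u_i\|>\varepsilon_i$, then also $\|v_i-\bar u_i\|\lesssim h^\tau$, and (2.2) gives (3.5).

Otherwise the segment $[v_i,\bar u_i]$ lies in $\mathbb B_{\varepsilon_i}(w_i)$. On this ball, (3.4) and (3.2) give
$$\|\nabla_u^{d+1}q(t_i,\cdot)\|\lesssim\sum_{d<|\alpha|<r}\sigma_{i\alpha}\varepsilon_i^{|\alpha|-d-1}\lesssim h^\rho\varepsilon_i^{-d-1},$$
while $\|\nabla_u^{d+1}(f-F)(t_i,\cdot)\|\le c\varepsilon_i^{r-d-1}$. Hence (2.2) yields $\|u_i-\bar u_i\|\lesssim h^\rho+\varepsilon_i^r$. Since $\varepsilon_i^r\le h^{r-d}\varepsilon^d=h^\rho$, (3.5) holds again.

With $\tau=d+1$, (3.5) is the first assertion of the theorem. By (2.3), the second follows once we show that $g_i$ is a model of order $s$ with constant $\lesssim1$ for $i>K$.

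*Step 3: most evaluations bring little new information.* Call step $k$ *quiet* if $L_k\le1$. Represent the forms by matrices in the basis of monomials in $z-z_0$, and let $D=\dim\Pi$. All $z_k$ lie within distance $c$ of $z_0$, so the eigenvalues of every $H_k$ lie in $[1/c,cN^{2r+1}]$.

The number $L_k$ is the largest eigenvalue of $H_{k-1}^{-1/2}Q_{z_k}H_{k-1}^{-1/2}$. Since $H_k\ge\lambda(H_{k-1}+Q_{z_k})$, we have
$$\det H_k\ge\lambda^D(1+L_k)\det H_{k-1}.$$
Consequently, for $i>K$,
$$\prod_{k=i-K}^{i-1}(1+L_k)\le(cN^{2r+1})^D.$$
At most $c\ln N$ of these $K$ steps can fail to be quiet. As $K\ge(\ln N)^2$, at least $r$ of them are quiet.

*Step 4: the estimate at a quiet step.* Let $k$ be quiet, and let $p\in\Pi$ satisfy $H_{k-1}(p)\le1$. By the choice of $v_k$,
$$Q_{(t_k,w_k+\varepsilon_k\xi)}(p)\le1\quad\text{for every }\xi\in E.\tag{3.6}$$
For $|\beta|=d$, the polynomial $\xi\mapsto(\partial_u^\beta p)(t_k,w_k+\varepsilon_k\xi)$ is thus bounded by $h^{r-d}$ on $E$. By the choice of $E$, its coefficients are at most $ch^{r-d}$. It follows that
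$$\sigma_{k\alpha}\le ch^{r-d}\varepsilon_k^{d-|\alpha|}\qquad(d<|\alpha|<r).$$
If $\varepsilon_k<\varepsilon$, then equality holds in (3.2) for some $\alpha$, and so $h^\rho\le ch^{r-d}\varepsilon_k^d$. In all cases, therefore, $\varepsilon_k\ge\varepsilon/c$.

Taking $\xi=0$ in (3.6) gives in addition $\sigma_{k\alpha}\le1$ for $d<|\alpha|<r$, and $|\partial_u^\alpha p(t_k,w_k)|\le h^{r-|\alpha|}$ for $|\alpha|\le d$. Combining these estimates with (2.4) and $s\le r$, we obtain
$$|\partial_u^\alpha p(t_k,w_k)|\le ch^{s-|\alpha|}\quad\text{for all }\alpha.\tag{3.7}$$

*Step 5: interpolation in $t$.* Let $i>K$, and choose $r$ quiet steps $k\in[i-K,i-1]$. For each of them $H_{k-1}\le2H_{i-1}$, so $H_{k-1}(q)\lesssim1$ by (3.4). Every $u\in U_i$ is within $cKh$ of $w_k$. Applying (3.7) to the suitably scaled components of $q$, we get
$$\|q(t_k,u)\|\lesssim h^s\qquad(u\in U_i).$$
The polynomial $q(\cdot,u)$ has degree less than $r$. The chosen times are at least $h$ apart and within $Kh$ of $t_i$, so Lagrange's formula gives $\|q(t_i,u)\|\lesssim h^s$ on $U_i$. By scaling and the equivalence of norms on polynomials, $\|\nabla_u^jq(t_i,\cdot)\|\lesssim h^{s-j}$ on $U_i$. Hence $g_i=F(t_i,\cdot)-q(t_i,\cdot)$ is a model of order $s$ with constant $\lesssim1$, as required. ∎

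This proves the upper bound in Theorem 1.1.

*Remark* 3.2. The start-up phase disappears if $T^{r-1}_{z_0}f$ is supplied. Use this polynomial in the term $k=0$ of (3.1), and give every derivative in $Q_{z_0}$ the weight $h^{2(|\alpha|-r)}$. The proof is unchanged. For $i\le K$, (3.4) now gives $Q_{z_0}(q)\lesssim1$, which makes $g_i$ a model of order $r$. The estimate of order $\rho$ then holds at all grid points.

## 4. The order barrier.

Denote the first coordinate of $u$ by $x$ and the last by $y$, and let $e_1,\dots,e_n$ be the standard basis. Let $k_0$ and $m$ be the least indices with $t_{k_0}\ge1/2$ and $t_m\ge3/4$, and put $I=\{k_0+1,\dots,m\}$. We use two reference problems.

* **(V)** $n\ge2$, $C=\mathbb R_+\times\mathbb R^{n-1}$, and $f^0(t,u)=u-(t-t_m)e_1$. The trajectory is $\bar u^0(t)=(t-t_m)_+e_1$.
* **(E)** $C=\mathbb R^n$ and $f^0(t,u)=u$. The trajectory is $\bar u^0(t)=0$.

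Fix one of them, and consider
$$f^\varphi=f^0+\gamma\nabla_u\varphi,$$
where $\varphi$ is a scalar $C^{r+1}$ function that vanishes for $t\le1/2$. Every $\varphi$ used below has derivatives of orders up to $r+1$ bounded by a constant $c_1\ge1$ that depends only on $n,d,r$, and in particular not on $\gamma$. We consider only such $\varphi$, and set $\gamma=1/(2c_1)$.

Then $\nabla_uf^\varphi$ is symmetric with eigenvalues in $[1/2,3/2]$, and $\|\nabla_tf^\varphi\|\le3/2$. By strong monotonicity there is a unique trajectory $\bar u^\varphi$. It starts at $0$, and (A1)–(A3) hold for every $M\ge3$.

Fix a method, and let $\mathcal E\le\mathcal E_N$ be its worst error on these problems at grid points $t_i\ge1/2$. We call a function *flat* at a point if all its derivatives of orders $0,\dots,d+1$ vanish there.

**LEMMA 4.1.** *Let $i\ge k_0$. If $\psi$ is flat at the points where the method evaluates $f^\varphi$ in steps $0,\dots,i$, then*
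$$\gamma\,|\partial_y\psi(t_i,\bar u_i^\varphi)|\le3\mathcal E.$$

*Proof.* Through step $i$ the method receives the same data from $f^\varphi$ and $f^{\varphi+\psi}$, so it returns the same $u_i$. Hence $\|\bar u_i^{\varphi+\psi}-\bar u_i^\varphi\|\le2\mathcal E$. The variable $y$ is unconstrained, so the last component of each function vanishes at its own solution. The left side of the claimed inequality thus equals
$$|f_n^{\varphi+\psi}(t_i,\bar u_i^\varphi)-f_n^{\varphi+\psi}(t_i,\bar u_i^{\varphi+\psi})|\le\tfrac32\cdot2\mathcal E.\qquad∎$$

From now on $z_i=(t_i,v_i)$ are the points chosen by the method for $f^0$. Fix a smooth function $\chi$ on $\mathbb R^{1+n}$ that equals $1$ on $\mathbb B_{1/4}(0)$ and has support in the interior of $\mathbb B_{1/2}(0)$. For $i>k_0$ put
$$b_i(z)=h^r\,y\,\chi\big(4(z-(t_i,\bar u_i^0))/h\big).$$
Since $y=0$ at $\bar u_i^0$, the derivatives of $b_i$ of orders up to $r+1$ are bounded independently of $h$.

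**LEMMA 4.2.** *If $3\mathcal E<\gamma h^r$, then $\|v_i-\bar u_i^0\|\le h/8$ for all $i>k_0$.*

*Proof.* Otherwise $b_i$ is flat at $z_0,\dots,z_i$. Lemma 4.1 with $\varphi=0$ and $\psi=b_i$ then gives $\gamma h^r\le3\mathcal E$. ∎

In the next three lemmas we assume that
$$\|v_i\|\le h/8\quad\text{for all }i\in I.\tag{4.1}$$
We measure how far the method probes by the number $\mu$ in
$$\omega(t)=(t-t_{k_0})_+^{r+2},\qquad\mu=\max_{i\in I}\omega(t_i)\|v_i\|,\qquad\theta_j=\min\{1,h^{r-d}\mu^{d-j}\},$$
with $\theta_j=1$ if $\mu=0$. Note that $1/c\le\omega(t_m)\le\omega(t_{m+1})\le1$. Let $\chi_0$ be a fixed smooth function on $\mathbb R^n$ with compact support that equals $1$ on $\mathbb B_1(0)$.

**LEMMA 4.3.** *Let $d<j\le r$, and let $P$ be a homogeneous polynomial on $\mathbb R^n$ of degree $j+1$ with coefficients bounded in terms of $n,d,r$. There is a function $\psi_P$, zero for $t\le1/2$ and with $C^{r+1}$ norm bounded in terms of $n,d,r$, such that*

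(i) *$\psi_P$ is flat at $z_0,\dots,z_m$;*

(ii) *$\psi_P(t,u)=\theta_j\,\omega(t)^{j-d}\chi_0(u)P(u)$ for $t\ge t_m+h/2$;*

(iii) *if $j=d+1$, then $\psi_P(t_i,u)=\theta_{d+1}\omega(t_i)P(u-v_i)$ for $i\in I$ and $\|u-v_i\|\le h/4$.*

*Proof.* Let $\psi^0(t,u)=\theta_j\omega(t)^{j-d}\chi_0(u)P(u)$, which has bounded $C^{r+1}$ norm, and put
$$\psi_P(z)=\psi^0(z)-\sum_{i\in I}\chi\Big(\frac{z-z_i}h\Big)\,(T^{d+1}_{z_i}\psi^0)(z).$$
The terms of the sum have disjoint supports, and (i) and (ii) are immediate. Property (iii) holds because $P-T_{v}^{d+1}P=P(\cdot-v)$ when $P$ is homogeneous of degree $d+2$.

For $i\in I$ we have $t_i-t_{k_0}\ge h$, so the $k$th derivative of $\omega^{j-d}$ at $t_i$ is at most $ch^{-k}\omega(t_i)^{j-d}$. If $k+|\alpha|\le d+1$, then (4.1) gives
$$\begin{aligned}|\partial_t^k\partial_u^\alpha\psi^0(z_i)|&\le c\,\theta_jh^{-k}\big(\omega(t_i)\|v_i\|\big)^{j-d}\|v_i\|^{d+1-|\alpha|}\\&\le c\,\theta_j\mu^{j-d}h^{d+1-k-|\alpha|}\le c\,h^{r+1-k-|\alpha|}.\end{aligned}$$
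Each term of the sum therefore has the form $h^{r+1}\Phi_i((z-z_i)/h)$ with $\Phi_i$ bounded in $C^{r+1}$. This bounds the norm of $\psi_P$. ∎

For a unit vector $e$, let $P_e$ be the polynomial that vanishes for $y=0$ and satisfies $\partial_yP_e(u)=\langle e,u\rangle^{d+1}$. It is homogeneous of degree $d+2$. We first bound from below the error caused by probing.

**LEMMA 4.4.** *If $\mu>h^{r-d}$, then $\mathcal E\ge h^{r-d}\mu^d/c$.*

*Proof.* Let $i$ attain the maximum defining $\mu$, and put $e=v_i/\|v_i\|$. Apply Lemma 4.1 with $\varphi=0$ and $\psi=\psi_{P_e}$. By (iii) and $\|v_i\|\ge\mu$,
$$3\mathcal E\ge\gamma\theta_{d+1}\omega(t_i)\|v_i\|^{d+1}\ge\gamma\theta_{d+1}\mu^{d+1}=\gamma h^{r-d}\mu^d.\qquad∎$$

Next we bound from below the error at the kink.

**LEMMA 4.5.** *In case* (V), *suppose that $v_{m+1}$ lies on a hyperplane $y=\kappa x$ with $|\kappa|\le1$. Then*
$$\mathcal E\ge(\theta_jh^j)^{d+2}h^{-d-1}/c\quad\text{for }d<j\le r.$$

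*Proof.* Put $\ell(u)=y-\kappa x$ and
$$P_1=x^jy,\qquad P_2=x^{j-d-1}\ell^{d+2},\qquad\beta=\gamma\theta_j\omega(t_{m+1})^{j-d}\le1.$$
By (i), the method chooses the same points $z_0,\dots,z_{m+1}$ for $\varphi=0$ and for $\varphi=\psi_{P_1}$. In the first case the solution at $t_{m+1}$ is $he_1$. In the second case, by (ii), it is the point with
$$x=h+j\beta^2x^{2j-1},\qquad y=-\beta x^j,\qquad x\in[h,2h],$$
and all other coordinates zero. Such an $x$ exists for small $h$ by the intermediate value theorem, since $j\ge2$.

The values of $\ell$ at these two solutions differ by
$$\beta x^j\,|1+\kappa j\beta x^{j-1}|\ge\beta h^j/2.$$
So for one of the two choices of $\varphi$, the solution $\bar u^\varphi_{m+1}$ satisfies $|\ell|\ge\beta h^j/4$ and $x\ge h$.

The function $\psi_{P_2}$ is flat at $z_0,\dots,z_m$ by (i). It is flat at $z_{m+1}$ by (ii), because $\ell(v_{m+1})=0$. Lemma 4.1 now gives
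$$3\mathcal E\ge\beta\,|\partial_yP_2(\bar u^\varphi_{m+1})|\ge\beta\,h^{j-d-1}(\beta h^j/4)^{d+1}.$$
Since $\beta\ge\theta_j/c$, the lemma follows. ∎

*Proof of the lower bound in Theorem* 1.1. Use (V). We may assume that $\mathcal E\le h^\rho$. Since $\rho>r$, Lemma 4.2 applies for large $N$. It gives (4.1) and $\|v_{m+1}-he_1\|\le h/8$, so Lemma 4.5 applies as well.

If $\mu\le h^{r-d}$, then $\theta_{d+1}=1$, and Lemma 4.5 gives $\mathcal E\ge h^{(d+1)^2}/c\ge h^\rho/c$.

If $\mu>h^{r-d}$, then Lemma 4.4 gives $h^{r-d}\mu^d\le ch^\rho$, that is, $\mu\le c\varepsilon$. By (2.4) there is a $j$ with $d<j\le r$ and $\theta_jh^j\ge h^s/c$. Lemma 4.5 yields $\mathcal E\ge h^{(d+2)s-d-1}/c=h^\rho/c$. ∎

## 5. Passive methods, equations, and one extra value.

We now prove Theorem 1.2, keeping the notation of sections 2–4.

*Proof of part* (a). Put $v_0=u_0$ and $g_i=(T^d_{z_{i-1}}f)(t_i,\cdot)$, and let
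$$v_i=S(g_i,u_{i-1}),\qquad u_i=S(g_i^{v_i},v_i).\tag{5.1}$$
This method is passive. If $u_{i-1}$ and $v_{i-1}$ are within $h$ of $\bar u_{i-1}$, then $g_i$ is a model of order $d+1$ with constant $c$. Lemma 2.2 gives $\|v_i-\bar u_i\|\le ch^{d+1}$ and then $\|u_i-\bar u_i\|\le ch^{(d+1)^2}$. The upper bound follows by induction. For $d=1$ both models are affine, and (5.1) is (1.2) with the predictor linearized at the last evaluation point.

Conversely, a passive method applied to (V) has $v_i=0$ for $i\le m$. Thus (4.1) holds, $\mu=0$, and $\theta_{d+1}=1$. If $|y|\le|x|$ at $v_{m+1}$, Lemma 4.5 gives $\mathcal E\ge h^{(d+1)^2}/c$. Otherwise $v_{m+1}$ lies on a hyperplane $x=\kappa y$ with $|\kappa|\le1$, and
$$\psi=\omega(t)\chi_0(u)\,y\,(x-\kappa y)^{d+2}$$
is flat at $z_0,\dots,z_{m+1}$. Lemma 4.1 with $\varphi=0$ then gives $\mathcal E\ge h^{d+2}/c\ge h^{(d+1)^2}/c$. ∎

*Proof of part* (b). For equations, (A3) gives $\|\nabla_uf(t,\bar u(t))^{-1}\|\le M$. By the implicit function theorem, $\bar u$ is $C^r$ and $\|\bar u^{(r)}\|\le c$. Use the method of part (a) for $i<r$, and afterwards set
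$$v_i=\sum_{k=1}^r(-1)^{k-1}\binom rk u_{i-k},\qquad u_i=S\big(T^d_{v_i}f(t_i,\cdot),v_i\big).$$
Let $\delta_i=\|u_i-\bar u_i\|$ and $\delta_i^*=\max_{1\le k\le r}\delta_{i-k}$. Then $\|v_i-\bar u_i\|\le c(h^r+\delta^*_i)$. If $\delta_i^*\le h^2$, Lemma 2.2 gives
$$\delta_i\le c(h^r+\delta_i^*)^{d+1}\le ch^{(d+1)r}+h\delta_i^*.$$
Hence $\delta_i\le h^2$ for all $i$, and $\delta_i\le ch^{(d+1)r}$ after a number of steps independent of $N$.

For the lower bound use (E). We may assume that $3\mathcal E<\gamma h^r$, so that (4.1) holds. If $\mu>h^{r-d}$, Lemma 4.4 gives $\mathcal E\ge h^{(d+1)(r-d)}/c$, which is more than is needed. Assume therefore that $\theta_{d+1}=1$.

The method chooses the same points $z_0,\dots,z_m$ for $\varphi=0$ and for $\varphi=b_m$. The corresponding solutions at $t_m$ are $0$ and $-\gamma h^re_n$. For one of these two choices of $\varphi$,
$$\gamma h^r/2\le\|\bar u_m^\varphi-v_m\|<h/4.\tag{5.2}$$
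Let $e$ be the unit vector in the direction of $\bar u^\varphi_m-v_m$. Lemma 4.1 with $\psi=\psi_{P_e}$ and Lemma 4.3(iii) give
$$3\mathcal E\ge\gamma\,\omega(t_m)(\gamma h^r/2)^{d+1}.\qquad∎$$

*Proof of part* (c). Write $E=\{\xi_0,\dots,\xi_{l-1}\}$, and divide the indices $0,1,\dots$ into consecutive blocks of length $rl$. In the block that begins with $k$, take the extra value of step $i$ at the point $(t_i,u_k+h\xi_{i\bmod l})$. In the variable $(z-(t_k,u_k))/h$ these points form a fixed set, in which each $\xi\in E$ occurs at $r$ different times. No nonzero element of $\Pi$ vanishes on this set.

Let $p\in\Pi^n$ be the least squares fit to the extra values of the block. It follows that, in the same variable, the coefficients of $p-T^{r-1}_{(t_k,u_k)}f$ are at most $ch^r$. If $\|u_k-\bar u_k\|\le h$, then $g_i=p(t_i,\cdot)$ is therefore a model of order $r$ with constant $c$ throughout the next block.

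Use the method of part (a) in the first block, and (5.1) with these models afterwards. By induction and Lemma 2.2, beyond the first block we have
$$\|v_i-\bar u_i\|\le ch^r,\qquad\|u_i-\bar u_i\|\le ch^{(d+1)r}h^{r-d-1}.$$

For the lower bound use (E), and disclose $f$ on $[0,t_i]\times\mathbb R^n$ after each output $u_i$. Lemma 4.1 remains valid when $\psi$ in addition vanishes for $t\le t_{i-1}$, and so Lemma 4.2 remains valid. As before, we may assume that (5.2) holds for some $\varphi\in\{0,b_m\}$. With $e$ as above, put
$$\psi(z)=h^{r-d-1}\chi\Big(\frac{z-z_m}h\Big)P_e(u-v_m).$$
This function has bounded $C^{r+1}$ norm, vanishes for $t\le t_m-h/2$, and is flat at $z_m$. Lemma 4.1 gives
$$3\mathcal E\ge\gamma h^{r-d-1}(\gamma h^r/2)^{d+1},$$
which completes the proof. ∎

## REFERENCES

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, in Advances in Neural Information Processing Systems 24, 2011.

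[2] N. Bastianello, R. Carli, and A. Simonetto, *Extrapolation-based prediction-correction methods for time-varying convex optimization*, arXiv:2004.11709.

[3] R. Cibulka, J. Preininger, and T. Roubal, *On uniform regularity and strong regularity*, Optimization, 68 (2019), pp. 549–577.

[4] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, Philadelphia, 2009.

[5] A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, and V. M. Veliov, *An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities*, SIAM J. Control Optim., 51 (2013), pp. 1823–1840.

[6] A. A. Feldbaum, *Dual control theory* I–IV, Automat. Remote Control, 21–22 (1960–1961).

[7] H. Hadiji, S. Sachs, and C. Guzmán, *Tracking solutions of time-varying variational inequalities*, arXiv:2406.14059.

[8] N. H. Josephy, *Newton's Method for Generalized Equations*, Technical Summary Report 1965, Mathematics Research Center, University of Wisconsin, Madison, 1979.

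[9] T. Kamijima, N. Marumo, and A. Takeda, *A simple yet highly accurate prediction-correction algorithm for time-varying optimization*, arXiv:2504.05798.

[10] L. Madden, S. Becker, and E. Dall'Anese, *Bounds for the tracking error of first-order online optimization methods*, arXiv:2003.02400.

[11] A. Marchetti, B. Chachuat, and D. Bonvin, *A dual modifier-adaptation approach for real-time optimization*, J. Process Control, 20 (2010), pp. 1027–1037.

[12] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

[13] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro, *A class of prediction-correction methods for time-varying convex optimization*, arXiv:1509.05196.

[14] B. Van Scoy and G. Bianchin, *Temporal variabilities limit convergence rates in gradient-based online optimization*, arXiv:2510.12512.

[15] H. Woźniakowski, *Maximal stationary iterative methods for the solution of operator equations*, SIAM J. Numer. Anal., 11 (1974), pp. 934–949.

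[16] V. M. Zavala and M. Anitescu, *Real-time nonlinear optimization as a generalized equation*, SIAM J. Control Optim., 48 (2010), pp. 5444–5467.
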